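\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Word-Length Threshold for Augmented Lagrangian
Optimization and Convex Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many bits the multiplier update of an
inexact Augmented Lagrangian Method (ALM) must store. The problem has $p$
linear constraints, and the primal solver may stop as soon as the augmented
Lagrangian exceeds the optimal value by at most $\epsilon/2$. A rounded
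gradient update reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations
with about $\log_2(1/\epsilon)$ bits per constraint, twice as many as it
takes to write down an adequate multiplier. We prove that this doubling is
unavoidable. Every deterministic update that saves a fixed fraction of
these bits needs $(1/\epsilon)^{\Omega(p)}$ iterations, whatever its number
format, step sizes or auxiliary variables. Half the word length suffices
with stochastic rounding. We show that in high dimension it also suffices
deterministically if the answers of the solver can be reproduced. The same
results locate the memory threshold of deterministic convex feasibility
with a separation oracle. For inner radius $\delta$, the query complexity
jumps from $O(\delta^{-2})$ to $\delta^{-\Omega(p)}$ at
$2p\log_2(1/\delta)$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}
On an embedded computer, the word length of an optimization algorithm is
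fixed before the problem data are seen. It is usually chosen from a
worst-case error bound for one particular algorithm. Such a bound does not
tell the designer whether another algorithm could work with shorter words.

We study this question for ALM applied to problems of the form
\begin{equation}
\label{pb}
\min\; f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X,
\end{equation}
where $A\in\R^{p\times n}$, and $f$ and $\mathcal X$ are convex. Let $\rho$
be the penalty parameter, $R$ a bound on the multipliers and $\epsilon$ the
desired accuracy. Define
\[
\kappa=\frac{R^2}{\rho\epsilon}.
\]
All logarithms are to base two. The augmented dual function has a
$1/\rho$-Lipschitz gradient \cite{rockafellar}, so a multiplier with dual
error $\epsilon$ can be written with $\frac12\log\kappa+O(1)$ bits per
constraint. Known worst-case analyses ask for $\log\kappa$ bits to compute
one.

Error bounds for inexact first-order and multiplier methods are developed
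in \cite{devolder,nedelcu}, and fixed-point designs for quadratic programs
in \cite{jerez,patrinos}. Our starting point is the projected ALM of Zhang
and Zavlanos \cite{zhang}, which covers general convex problems. Its error
bound contains the product of the multiplier range and the rounding error,
and this product is what doubles the word length. Unbiased random rounding
is known to remove the corresponding term from online gradient descent
\cite{golovin}.

The same factor of two appears in the theory of optimization with limited
memory. Woodworth and Srebro \cite{woodworth} show that the answer to a
Lipschitz convex problem with accuracy $\delta$ takes about
$p\log(1/\delta)$ bits, while each iterate of their gradient method takes
$2p\log(1/\delta)$. Memory--query lower bounds have since been proved for
convex optimization \cite{marsden,bzj,chen,menart}. The works closest to
ours are those of Blanchard \cite{blanchard} and of Yu and Blanchard
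\cite{yu} on feasibility with a separation oracle, and we use their oracle
model. All of these bounds allow at least the memory of gradient descent,
so none can exceed its $O(\delta^{-2})$ queries. They do not decide whether
the factor of two is needed. An analogous cost of determinism is known for
approximate counting in data streams \cite{wang}.

We show that the factor of two is a sharp threshold. For every fixed
$\eta>0$, a deterministic update with $(1-\eta)\log\kappa$ bits per
constraint needs $\kappa^{\Omega(p)}$ iterations. Up to the constant in the
exponent, this is the cost of exhaustive search over the multipliers. The
result holds for all sufficiently large $p$ and $\kappa$, with no relation
between the two. It applies to arbitrary finite-state updates, and
therefore to momentum, error feedback, floating-point formats and
pseudorandom dither with a fixed seed. We also give a new deterministic
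implementation with half the word length for solvers whose answers can be
reproduced. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Memory and solver calls needed for accuracy $\epsilon$}
\label{tab}
\scriptsize
\begin{tabular}{|l|c|c|}
\hline
Multiplier update & Bits per constraint & Solver calls\\
\hline
Deterministic rounding & $\log\kappa+O(1)$ & $O(\kappa)$\\
Any deterministic update & $(1-\eta)\log\kappa$ & $\kappa^{\Omega(p)}$\\
Stochastic rounding & $\frac12\log\kappa+O(1)$ & $O(\kappa)$\\
Any randomized update & $(\frac12-\eta)\log\kappa$ & $\kappa^{\Omega(p)}$\\
Replay, reproducible solver, large $p$ & $\frac12\log\kappa+O(1)$ &
$O(\kappa^2\log p)$\\
\hline
\end{tabular}
\end{table}

We note the scope of the lower bound. It concerns solvers that stop at a
prescribed level of the augmented Lagrangian, and general separation
oracles. It is not a lower bound for solvers that certify a small
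subproblem gap, nor for exact subgradient oracles. Our replay method shows
that it is false in high dimension when the certified gap is small enough.

The paper proceeds as follows. Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:fp}
presents the matching implementations and the consequence for convex
feasibility. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
Define the residual $r(x)=Ax-b$ and the augmented Lagrangian
\[
L_\rho(x;\lambda)=f(x)+\ip{\lambda}{r(x)}+\tfrac\rho2\|r(x)\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}
\label{as:problem}
The set $\mathcal X$ is compact and convex, and $f$ is continuous and
convex. Problem~\eqref{pb} has a finite optimal value $f^\star$. Strong
duality holds with an optimal multiplier $\lambda^\star$ such that
$\|\lambda^\star\|\le R/2$.
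\end{assumption}

We measure the accuracy of $x\in\mathcal X$ by
\[
\err(x)=f(x)-f^\star+R\|r(x)\|.
\]
Strong duality gives $f(x)-f^\star\ge-\frac R2\|r(x)\|$. Therefore,
$\err(x)\le\epsilon$ implies $|f(x)-f^\star|\le\epsilon$ and
$\|r(x)\|\le2\epsilon/R$.

\begin{assumption}
\label{as:level}
Given $\lambda$, the primal solver may return any $\tilde x\in\mathcal X$
such that
\begin{equation}
\label{level}
L_\rho(\tilde x;\lambda)\le f^\star+\epsilon/2.
\end{equation}
Different calls with the same $\lambda$ may return different points.
\end{assumption}

Since $\min_{\mathcal X}L_\rho(\cdot;\lambda)\le f^\star$,
condition~\eqref{level} follows from the gap criterion
\begin{equation}
\label{gap}
L_\rho(\tilde x;\lambda)-\min_{x\in\mathcal X}L_\rho(x;\lambda)\le B_{in}
\end{equation}
with $B_{in}\le\epsilon/2$. The primal analysis in \cite{zhang} starts from
this consequence. When $f^\star$ is known, \eqref{level} is itself a
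stopping rule, of the kind used in Lagrangian methods for packing and
covering \cite{pst}.

\begin{algorithm}[t]
\caption{ALM with an $S$-bit multiplier update}
\label{alg:general}
\begin{algorithmic}[1]
\Require A set $\Sigma$ of at most $2^S$ states, and $s_1\in\Sigma$
\For{$k=1,\dots,K$}
\State $\lambda_k=\Lambda_k(s_k)$
\State Receive $\tilde x_k$ that satisfies \eqref{level} at $\lambda_k$
\State $s_{k+1}=\Gamma_k(s_k,\tilde x_k,f(\tilde x_k))$
\EndFor
\State Compute $\bar x\in\mathcal X$ from
$(\tilde x_k,f(\tilde x_k))_{k\le K}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:general} describes the methods that we consider. As in
\cite{woodworth,blanchard}, only the memory carried between calls is
counted. The maps $\Lambda_k$ and $\Gamma_k$ are arbitrary. They may depend
on $A$, $b$, $\mathcal X$, $\rho$, $R$ and $\epsilon$, but not otherwise on
$f$. The same holds for the output rule, which may use the whole record of
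the run free of charge. In our implementations the output is a plain
average. The update is \emph{randomized} if $\Gamma_k$ also uses fresh
random bits.

Let $\B$ be the closed unit ball of $\R^p$. For a subspace $V$, we write
\[
\mu_V(Z)=\mathrm{vol}_V(Z\cap V)/\mathrm{vol}_V(\B\cap V),
\]
and we let $\mu=\mu_{\R^p}$. We use three classical inequalities in a space
$V$ of dimension $m$.
\begin{itemize}
\item (Rogers--Shephard, see \cite{schneider}) A convex body $F\subset V$
satisfies $\mu_V(F-F)\le4^m\mu_V(F)$.
\item (Blaschke--Santal\'o, see \cite{schneider}) A convex body $P=-P$ in
$V$ and its polar satisfy $\mu_V(P)\mu_V(P^\circ)\le1$.
\item (Busemann--Straus and Grinberg \cite{grinberg}; for Borel sets, see
\cite{gardner}) Let $1\le q<m$, and let $E$ be a uniformly random
$q$-dimensional subspace of $V$. A bounded Borel set $Z\subset V$ satisfies
$\mathbb E[\mu_E(Z)^m]\le\mu_V(Z)^q$.
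\end{itemize}

\section{Word-Length Analysis}
\label{sec:lower}
In this section, we first analyze a game that involves only the residuals.
A deterministic \emph{machine} has at most $2^S$ states. At each step
$k\le K$ it emits $\lambda_k=\Lambda_k(s_k)\in\R^p$, receives an answer
\[
g_k\in\B\quad\text{with}\quad\ip{g_k}{\lambda_k}=0,
\]
and moves to $s_{k+1}=\Gamma_k(s_k,g_k)$. We call a run
\emph{$\gamma$-biased} if some $u\in\B$ satisfies
\[
\ip{g_k}{u}\ge\gamma\quad\text{for all }k\le K.
\]
In such a run, no convex combination of the answers has norm below
$\gamma$.

We show that a machine needs about $\gamma^{-2p}$ states to exclude biased
runs. The idea is to write $u=u_1+u_2$. Where the machine cannot tell
nearby answers apart, we give a neutral answer and later tilt it toward
$u_1$ without changing the next state. Where it can tell them apart, we
give a random answer that leans toward $u_2$. This answer reaches any given
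state with probability about $\gamma^p$ at most. Each state in turn
obstructs only a fraction of about $\gamma^p$ of the vectors $u_2$. The
product of these two factors gives the threshold.

\subsection{Geometric Lemmas}
Throughout, $0<\gamma\le1/8$ and $0<\beta<1$. The first lemma provides one
subspace on which many small sets remain small.

\begin{lemma}
\label{lem:section}
Let $\dim V=m$ and $1\le q<m$. Suppose that at most $M$ bounded Borel sets
$Z_i\subset V$ are given, with $\mu_V(Z_i)\le t^m$. Then some
$q$-dimensional subspace $E\subset V$ satisfies
$\mu_E(Z_i)\le M^{1/m}t^q$ for all $i$.
\end{lemma}
\begin{proof}
By the third inequality above, $\sum_i\mu_E(Z_i)^m$ has mean at most
$Mt^{mq}$. Choose $E$ for which the sum is at most its mean.
\end{proof}

Next, let $C\subset\B$ be finite. For $g\in C$, define the convex body
\begin{equation}
\label{normal}
F(g)=\{z\in\B:\ \ip{g'-g}{z}\le4\gamma\ \text{ for all }g'\in C\}.
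\end{equation}
It consists of the directions in which no other point of $C$ improves much
on $g$. We call $g$ \emph{exposed} if $\mu(F(g))>\beta^p$, and
\emph{sheltered} otherwise. Whatever the shape of $C$, its exposed points
lie in few small balls. The proof uses Minty's parametrization of monotone
relations \cite{minty}.

\begin{lemma}
\label{lem:exposed}
For every integer $j\ge1$, the exposed points of $C$ can be covered by at
most $(2/\beta)^{jp}$ balls of radius $8\gamma^{1-2^{-j}}$.
\end{lemma}
\begin{proof}
Consider the exposed points in a ball of radius $t$. Suppose that two of
them satisfy $g+tz=g'+tz'$ with $z\in F(g)$ and $z'\in F(g')$. Then
\[
\|g-g'\|^2=t\ip{g-g'}{z'}+t\ip{g'-g}{z}\le8\gamma t.
\]
Thus, points at mutual distances greater than $\sqrt{8\gamma t}$ have
disjoint sets $g+tF(g)$. Each of these sets has measure greater than
$(t\beta)^p$, and all lie in one ball of radius $2t$. There are therefore
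at most $(2/\beta)^p$ such points. A maximal family of them gives a cover
by balls of radius $\sqrt{8\gamma t}$.

Start with $t=1$ and repeat this step $j$ times. The final radius is
$(8\gamma)^{1-2^{-j}}\le8\gamma^{1-2^{-j}}$.
\end{proof}

The last lemma shows that a large symmetric set has many points that lean
toward $z$, unless $z$ belongs to a very small set.

\begin{lemma}
\label{lem:polar}
Let $\dim V=m$, and let $Y=-Y$ be a Borel subset of $\B\cap V$ with
$\mu_V(Y)>\beta^m$. Define
\begin{align*}
Y(z)&=\{y\in Y:\ \ip yz>3\gamma\},\\
Z&=\{z\in\B\cap V:\ \mu_V(Y(z))\le\tfrac14(\beta/5)^m\}.
\end{align*}
Then $\mu_V(Z)\le2(6\gamma/\beta)^m$.
\end{lemma}
\begin{proof}
The set $Z$ is symmetric, and it is closed by Fatou's lemma. Let $P$ be its
convex hull. We may assume that $P$ has positive volume in $V$, so that it
is the unit ball of a norm.

Choose a maximal family of points $z_i\in Z$ whose mutual distances in this
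norm exceed $1/2$. The sets $z_i+\frac14P$ are disjoint and lie in
$\frac54P$, so there are at most $5^m$ points. Remove all the sets
$Y(z_i)$ and $Y(-z_i)$ from $Y$. The remainder $Y'$ satisfies
$\mu_V(Y')\ge\beta^m/2$.

For $y\in Y'$, let $h(y)=\max_{z\in Z}\ip yz=\max_{z\in P}\ip yz$. Every
$z\in Z$ lies in some $z_i+\frac12P$. Hence
$h(y)\le3\gamma+\frac12h(y)$, that is, $Y'\subset6\gamma P^\circ$. The
Blaschke--Santal\'o inequality now gives
\[
\mu_V(Z)\le\mu_V(P)\le1/\mu_V(P^\circ)\le2(6\gamma/\beta)^m.\qedhere
\]
\end{proof}

\subsection{Existence of Biased Runs}
We have the following intermediate result, whose parameters are chosen
afterward.

\begin{lemma}
\label{lem:main}
Let $K\le\gamma^{-p}$ and $\gamma^{-p}\le2^S\le\gamma^{-2p}$. Suppose that
$\beta$ and the integers $j\ge1$ and $1\le q\le p/3$ satisfy
\begin{gather}
K(8\beta)^q<\gamma^6,\label{cond1}\\
2K\,2^S(50/\beta)^{(j+2)p}\,\gamma^{2p-3q-2^{-j}p}<1.\label{cond2}
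\end{gather}
Then every machine has a $\gamma$-biased run.
\end{lemma}

\begin{proof}
A \emph{node} is a pair $v=(k,s)$ of a step and a state. There are at most
$K2^S\le\gamma^{-3p}$ nodes. For each node, fix a hyperplane $H_v$ through
the origin that is orthogonal to $\Lambda_k(s)$. Also fix a $\gamma$-net
$\mathcal N_v\subset\B\cap H_v$ of $\B\cap H_v$ with at most
$(3/\gamma)^p\le\gamma^{-2p}$ points. All our answers at $v$ will belong to
$\mathcal N_v$. Note that every $y\in\B$ with $\dist(y,H_v)\le\gamma$ lies
within $2\gamma$ of $\mathcal N_v$.

Partition $\mathcal N_v$ into \emph{cells} according to the next state
$\Gamma_k(s,g)$. For $g\in\mathcal N_v$, let $F_v(g)$ be the set
\eqref{normal} with $C$ equal to the cell of $g$. The words exposed and
sheltered refer to this cell.

\emph{Step 1: a subspace for $u_1$.}
There are at most $\gamma^{-5p}$ pairs $(v,g)$ with $g$ sheltered. For each
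of them, the Rogers--Shephard inequality gives
$\mu(F_v(g)-F_v(g))\le(4\beta)^p$. By Lemma~\ref{lem:section}, there is a
$q$-dimensional subspace $W$ such that
\begin{equation}
\label{W}
\mu_W\big(F_v(g)-F_v(g)\big)\le\gamma^{-5}(4\beta)^q
\end{equation}
for all these pairs. Let $V=W^\perp$ and $m=p-q\ge2p/3$.

\emph{Step 2: fine and coarse nodes.}
Let $Y_v$ be the set of all $y\in\B\cap V$ such that
$\dist(y,H_v)\le\gamma$ and no sheltered point of $\mathcal N_v$ lies
within $2\gamma$ of $y$ or of $-y$. This is a symmetric Borel set. We call
$v$ \emph{fine} if $\mu_V(Y_v)>\beta^m$, and \emph{coarse} otherwise.

Apply Lemma~\ref{lem:section} in $V$ to the sets $Y_v$ of the coarse nodes.
Since $3p/m\le5$, we obtain a $q$-dimensional subspace $E\subset V$ with
\[
\mu_E(Y_v)\le\gamma^{-5}\beta^q<\gamma
\]
for every coarse $v$. The last inequality follows from \eqref{cond1}.

On the other hand, the slab $\{y\in\B\cap E:\dist(y,H_v)\le\gamma\}$
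contains a copy of $\B\cap E$ shrunk by the factor $\gamma$ in one
direction. Its $\mu_E$-measure is thus at least $\gamma$, and it is not
contained in $Y_v$. Consequently, for every coarse $v$ we can fix a
sheltered point $g_v\in\mathcal N_v$ such that
\begin{equation}
\label{neutral}
\dist(g_v,\B\cap E)\le2\gamma.
\end{equation}

\emph{Step 3: a provisional run.}
Let $T$ be the ellipsoid obtained from $\frac12\B\cap V$ by shrinking the
directions in $E$ by the factor $\gamma$. Then
$\mu_V(T)=2^{-m}\gamma^q$. Draw $u_2$ uniformly from $T$.

For a fine node $v$, let $Y_v(z)$ and $Z_v$ be the sets that
Lemma~\ref{lem:polar} associates with $Y_v$. Since $m<p$, that lemma gives
\begin{equation}
\label{block}
\begin{split}
\Pr(u_2\in Z_v)&\le2(12\gamma/\beta)^m\gamma^{-q}\\
&\le a:=(50/\beta)^p\gamma^{p-2q}.
\end{split}
\end{equation}
We run the machine with the following answers.
\begin{itemize}
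\item At a coarse node $v$, answer $g_v$.
\item At a fine node $v$ with $u_2\in Z_v$, abort.
\item At any other fine node $v$, draw a fresh $y$ uniformly from
$Y_v(u_2)$ and answer the nearest point of $\mathcal N_v$. Ties are broken
in a fixed order.
\end{itemize}

In the last case the answer is within $2\gamma$ of $y$, so it is exposed by
the definition of $Y_v$. Apply Lemma~\ref{lem:exposed} to one cell. The
points $y$ that lead to a given next state lie in at most $(2/\beta)^{jp}$
balls of radius $10\gamma^{1-2^{-j}}$. A ball of radius $t$ has
$\mu_V$-measure at most $t^m$. Therefore, conditionally on $u_2$ and on the
past, each next state has probability at most
\begin{equation}
\label{scatter}
\begin{split}
&\frac{(2/\beta)^{jp}\,(10\gamma^{1-2^{-j}})^m}{\frac14(\beta/5)^m}\\
&\qquad\le a':=(50/\beta)^{(j+1)p}\gamma^{p-q-2^{-j}p}.
\end{split}
\end{equation}

\emph{Step 4: the probability of aborting.}
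For a node $v$, follow the prescribed answers at coarse nodes, starting
from $v$, until a fine node is met. Denote this node by $\phi(v)$, with
$\phi(v)=v$ if $v$ is fine. If the run ends first, let $Z_{\phi(v)}$ mean
the empty set. The map $\phi$ does not depend on $u_2$.

The run can abort in only two ways. In the first, $u_2\in Z_{\phi(v)}$ for
the initial node $v$. This has probability at most $a$. In the second, some
node $v$ is entered directly from a fine node, and $u_2\in Z_{\phi(v)}$.
For fixed $v$ and every value of $u_2$, the probability of entering $v$ in
this way is at most $a'$, by \eqref{scatter}. Integrating over
$u_2\in Z_{\phi(v)}$ and summing over $v$, we obtain
\[
\Pr(\text{abort})\le a+K2^Saa'\le2K2^Saa'<1.
\]
Here we used $2^Sa'\ge2^S\gamma^p\ge1$ and \eqref{cond2}. We fix a value of
$u_2$ and a provisional run that does not abort.

\emph{Step 5: tilting the coarse answers.}
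Draw $u_1$ uniformly from $\frac12\B\cap W$, and let $u=u_1+u_2\in\B$.
Consider a coarse node $v$ of the run. The set
$\{w\in W:w+u_2\in F_v(g_v)\}$, if nonempty, has a translate contained in
$W\cap(F_v(g_v)-F_v(g_v))$. By \eqref{W},
\[
\Pr\big(u\in F_v(g_v)\big)\le\gamma^{-5}(8\beta)^q.
\]
The run has $K$ nodes. By \eqref{cond1}, we can fix $u_1$ such that
$u\notin F_v(g_v)$ at every coarse node of the run.

At such a node, \eqref{neutral} provides $y\in\B\cap E$ within $2\gamma$ of
$g_v$. We have $\ip y{u_1}=0$ and $|\ip y{u_2}|\le\gamma/2$, and hence
$\ip{g_v}u\ge-3\gamma$. Since $u\notin F_v(g_v)$, the cell of $g_v$
contains a point $g'$ with
\[
\ip{g'}u>\ip{g_v}u+4\gamma\ge\gamma.
\]
Replace the answer $g_v$ by $g'$. Both lead to the same next state, so
these replacements leave all states and multipliers of the run unchanged.

At a fine node, the answer $g$ is within $2\gamma$ of a point
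$y\in Y_v(u_2)\subset W^\perp$. Thus
$\ip gu\ge\ip y{u_2}-2\gamma\ge\gamma$. The modified run is
$\gamma$-biased.
\end{proof}

We now choose the parameters to obtain the main result.

\begin{theorem}
\label{thm:game}
(Biased Runs) Every machine has a $\gamma$-biased run in each of the
following cases.

(a) For a fixed $\eta\in(0,1)$ and a suitable $c=c(\eta)>0$, we have
$p\ge1/c$, $\gamma\le c$ and
\[
S\le(2-\eta)\,p\log(1/\gamma),\qquad K\le\gamma^{-cp}.
\]

(b) With $\ell=\log(1/\gamma)$, we have $\ell\ge100$,
$p\ge21\ell(\ell+\log K)$ and
\[
S\le p\,(2\ell-10\log\ell-33).
\]
\end{theorem}

\begin{proof}
Since $2^S$ is only an upper bound on the number of states, we may assume
that $S$ equals the stated bound. In both cases,
$\gamma^{-p}\le2^S\le\gamma^{-2p}$.

(a) Let
\[
j=\lceil\log(4/\eta)\rceil,\quad\alpha=\frac{\eta}{8(j+2)},\quad
\beta=\gamma^\alpha,\quad q=\Big\lfloor\frac{\eta p}{12}\Big\rfloor.
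\]
For small enough $c$, the hypotheses imply $\beta\le1/64$, $\alpha q>24$
and $K\le\gamma^{-\alpha q/4}\le\gamma^{-\eta p/8}$. Then
$8\beta\le\beta^{1/2}$ and
$K(8\beta)^q\le\gamma^{\alpha q/4}<\gamma^6$, which is \eqref{cond1}.

Since $50/\beta\le\beta^{-2}$, each of the factors $(50/\beta)^{(j+2)p}$,
$\gamma^{-3q}$ and $\gamma^{-2^{-j}p}$ is at most $\gamma^{-\eta p/4}$. The
left side of \eqref{cond2} is therefore at most
$2K\gamma^{\eta p/4}\le2\gamma^{\eta p/8}<1$.

(b) Let $\beta=1/16$, $j=\lceil\log\ell\rceil$ and
$q=\lfloor\log K+6\ell\rfloor+1$. Then \eqref{cond1} holds, and
$3q\ell\le p$. Each of $2K$, $\gamma^{-3q}$ and $\gamma^{-2^{-j}p}$ is at
most $2^p$. Since $50/\beta<2^{10}$, the left side of \eqref{cond2} is less
than $2^{S-2\ell p+(10j+23)p}\le1$.

In both cases, Lemma~\ref{lem:main} applies.
\end{proof}

\subsection{Primal Infeasibility and Suboptimality}
Next, we apply Theorem~\ref{thm:game} to Algorithm~\ref{alg:general}.

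\begin{theorem}
\label{thm:alm}
(Word-Length Threshold) Consider a method of the form of
Algorithm~\ref{alg:general} that guarantees $\err(\bar x)\le\epsilon$ under
Assumptions~\ref{as:problem} and~\ref{as:level}.

(a) For every $\eta\in(0,1)$ there is $c>0$ with the following property. If
the method is deterministic and $p,\kappa\ge1/c$, then
\[
S>(1-\eta)\,p\log\kappa\qquad\text{or}\qquad K>\kappa^{cp}.
\]

(b) There is an absolute constant $C$ with the following property. If the
method is deterministic, $\kappa\ge C$ and
$p\ge C\log\kappa\cdot\log(K\kappa)$, then
\[
S\ge p\,(\log\kappa-C\log\log\kappa).
\]

(c) If the method is randomized and its guarantee holds in expectation,
then for $p\ge2$ and $\kappa>9$,
\[
S+\log K\ge(p-1)\log(\sqrt\kappa/3)-\log p.
\]
\end{theorem}

\begin{proof}
Let $G=\sqrt{\epsilon/\rho}$ and $\gamma=3/\sqrt\kappa$, so that
$R\gamma G=3\epsilon$. Take $x=(y,z)$ in the box
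$\mathcal X=[-G,G]^p\times[-1,1]$, with the constraint $y=0$. For $u\in\B$
and $\sigma\in\{-1,1\}$, define
\[
f_{u,\sigma}(y,z)=R\max\{0,\ \gamma G(1-\sigma z)-\ip uy\}.
\]
This function is convex and nonnegative, and it vanishes at $(0,\sigma)$.
Thus $f^\star=0$, and Assumption~\ref{as:problem} holds with
$\lambda^\star=0$.

We obtain a machine by passing each answer $g$ to the method as the point
$(Gg,0)$ with objective value $0$. Suppose that a run of this machine is
$\gamma$-biased in the direction $u$. For both signs $\sigma$, the points
$\tilde x_k=(Gg_k,0)$ satisfy
\[
f_{u,\sigma}(\tilde x_k)=0,\qquad
L_\rho(\tilde x_k;\lambda_k)=\tfrac\rho2G^2\|g_k\|^2\le\epsilon/2.
\]
So this is a valid run of Algorithm~\ref{alg:general} on both problems,
with the same output $(\bar y,\bar z)$. For a sign with
$\sigma\bar z\le0$,
\[
\err(\bar y,\bar z)\ge R(\gamma G-\ip u{\bar y})+R\|\bar y\|\ge3\epsilon.
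\]
Hence a correct deterministic method has no $\gamma$-biased run. Since
$2\log(1/\gamma)=\log\kappa-\log9$, parts (a) and (b) follow from
Theorem~\ref{thm:game}.

For (c), the points of $\B$ within distance $\gamma$ of a line through the
origin have $\mu$-measure at most $p\gamma^{p-1}$. Suppose that the claimed
inequality fails. Then $K2^Sp\gamma^{p-1}<1$, so some $u\in\B$ is at
distance at least $\gamma$ from the span of every $\Lambda_k(s)$. At each
step, answer the normalized projection of $u$ onto $\lambda_k^\perp$. Every
run is then $\gamma$-biased in the direction $u$. For one of the two signs,
$\sigma\bar z\le0$ has probability at least $1/2$. Since $\err\ge0$, the
expected error on that problem is at least $3\epsilon/2$, a contradiction.
\end{proof}

The exponent in part (a) has the right order. Indeed, with no memory at
all, one can scan a $\sqrt{\rho\epsilon}$-net of $R\B$, which has at most
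$(1+2\sqrt\kappa)^p$ points. For each $\omega\in R\B$,
condition~\eqref{level} at the nearest net point gives
$f(\tilde x_k)+\ip\omega{r(\tilde x_k)}\le f^\star+\epsilon$. By the
minimax theorem, some convex combination of the returned points has error
at most $\epsilon$.

\section{Fixed-point Implementation}
\label{sec:fp}
In this section, we match the lower bounds with
Algorithm~\ref{alg:round}. It is a projected update in the style of
\cite{zhang}, followed by rounding to a grid of step $h$. The floor is
taken coordinatewise. The three implementations below differ in $h$ and in
the choice of the offsets $\tau_k$.

\begin{algorithm}[t]
\caption{Projected ALM with rounded multipliers}
\label{alg:round}
\begin{algorithmic}[1]
\Require $\lambda_1=0$, $N=\lceil4\kappa\rceil$, grid step $h$
\For{$k=1,\dots,N$}
\State Receive $\tilde x_k$ at $\lambda_k$, and let $r_k=r(\tilde x_k)$
\State $y_k=\Pi_{R\B}[\lambda_k+\rho r_k]$
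\State Choose $\tau_k\in[0,1)$
\State $\lambda_{k+1}=h\lfloor y_k/h+\tau_k\mathbf 1\rfloor$
\EndFor
\State $\bar x=\frac1N\sum_{k=1}^N\tilde x_k$
\end{algorithmic}
\end{algorithm}

Let $\Delta=h\sqrt p\le R$. The rounding error $e_k=\lambda_{k+1}-y_k$
satisfies $\|e_k\|\le\Delta$. Hence $\|\lambda_k\|\le R+\Delta$, and there
is no overflow. The grid cubes centered at the possible multipliers lie in
a ball of radius $R+3\Delta/2$. Since
$\mathrm{vol}(\B)\le(2\pi e/p)^{p/2}$, the multiplier can be stored in
\begin{equation}
\label{bits}
p\log(R/\Delta)+4p
\end{equation}
bits. This count encodes the coordinates jointly. Storing each coordinate
in its own word adds $\frac12\log p$ bits per word.

The effect of rounding is captured by the vectors
\[
\xi_k=\big(e_k,\ \ip{e_k}{y_k}/R\big)\in\R^{p+1},\qquad
\Xi_k=\sum_{i\le k}\xi_i,
\]
where $\|\xi_k\|\le\sqrt2\Delta$.

\begin{lemma}
\label{lem:regret}
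For every sequence $(r_k)$ and every $\omega\in R\B$,
\begin{equation}
\label{regret}
\frac1N\sum_{k=1}^N\Big(\ip{r_k}{\omega-\lambda_k}
-\frac\rho2\|r_k\|^2\Big)\le U,
\end{equation}
where
\[
U=\epsilon\Big(\frac18+\frac{\kappa\Delta^2}{2R^2}
+\frac{\sqrt2\,\kappa\|\Xi_N\|}{RN}\Big).
\]
Under Assumptions~\ref{as:problem} and~\ref{as:level}, we have
$\err(\bar x)\le\epsilon/2+U$.
\end{lemma}
\begin{proof}
Since the projection is nonexpansive,
\[
2\rho\ip{r_k}{\omega-\lambda_k}-\rho^2\|r_k\|^2
\le\|\lambda_k-\omega\|^2-\|y_k-\omega\|^2.
\]
Moreover,
\[
\|y_k-\omega\|^2=\|\lambda_{k+1}-\omega\|^2
-2\ip{e_k}{y_k-\omega}-\|e_k\|^2.
\]
Summing over $k$, the right side of the first inequality totals at most
$R^2+N\Delta^2+2\ip{\Xi_N}{(-\omega,R)}$. Dividing by $2\rho N$, and using
$R^2/\rho=\kappa\epsilon$ and $N\ge4\kappa$, we obtain \eqref{regret}.

By \eqref{level}, $f(\tilde x_k)-f^\star+\ip\omega{r_k}$ is at most
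$\epsilon/2$ plus the $k$th term in \eqref{regret}. Average over $k$, use
the convexity of $f$, and maximize over $\omega$.
\end{proof}

The next result is standard; compare \cite{zhang,woodworth} for part (a)
and \cite{golovin} for part (b). We include it to show that the leading
constants in Theorem~\ref{thm:alm} are exact.

\begin{theorem}
\label{thm:upper}
Let $\kappa\ge1$.

(a) With $\Delta=R/(8\kappa)$ and any fixed offsets,
Algorithm~\ref{alg:round} uses $S\le p\log\kappa+7p$ bits and has
$U\le\epsilon/2$.

(b) With $\Delta=R/(8\sqrt\kappa)$ and fresh uniform offsets, it uses
$S\le\frac p2\log\kappa+7p$ bits and has $\mathbb EU\le\epsilon/2$.

Hence $\err(\bar x)\le\epsilon$ in case (a), and
$\mathbb E\err(\bar x)\le\epsilon$ in case (b).
\end{theorem}
\begin{proof}
The memory bounds follow from \eqref{bits}. In case (a),
$\|\Xi_N\|\le\sqrt2N\Delta$ gives
$U\le\epsilon(\frac18+\frac1{128}+\frac14)$. For the value of $\Delta$ in
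case (b), the same bound on $U$ holds whenever
\begin{equation}
\label{balance}
\|\Xi_N\|\le2\Delta\sqrt N.
\end{equation}
For uniform $\tau$ we have $\mathbb E\lfloor t+\tau\rfloor=t$. The $\xi_k$
are therefore martingale differences, and
$\mathbb E\|\Xi_N\|^2\le2N\Delta^2$. Thus \eqref{balance} holds in
expectation.
\end{proof}

We now obtain \eqref{balance} without randomness. We call the solver
\emph{$\nu$-reproducible} if any two residuals that it returns for the same
multiplier differ by at most $\nu$ in norm. A deterministic solver with a
fixed starting point is $0$-reproducible. A solver that meets the gap
criterion \eqref{gap} is $2\sqrt{2B_{in}/\rho}$-reproducible. This is
because the gap at $x$ is at least $\frac\rho2\|r(x)-r(x_\lambda)\|^2$,
where $x_\lambda$ minimizes $L_\rho(\cdot;\lambda)$ over $\mathcal X$.

We choose each offset so that $\xi_k$ points away from $\Xi_{k-1}$, as in
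greedy vector balancing \cite{spencer}. Storing $\Xi_{k-1}$ would use up
the bits that we want to save. Instead, we recompute it a few coordinates
at a time by replaying the run. To make the replays agree, we keep the
offsets away from rounding boundaries, as in the shift-and-round technique
of Saks and Zhou \cite{saks}.

\begin{theorem}
\label{thm:replay}
(Replay) Let $\kappa\ge7$, $p\ge2$ and $p\ge5\kappa\log p$. Let
$\Delta=R/(8\sqrt\kappa)$ and $M=4pN$. Suppose that
Assumptions~\ref{as:problem} and~\ref{as:level} hold and that the solver is
$h/(\rho M)$-reproducible. Then a deterministic method achieves
$U\le\epsilon/2$, and hence $\err(\bar x)\le\epsilon$, with
\[
S\le\tfrac p2\log\kappa+O(p),\qquad K=O(\kappa^2\log p).
\]
In particular, this holds under \eqref{gap} with
$B_{in}=\epsilon/(2^{13}p^3N^2)$.
\end{theorem}

\begin{proof}
Note that $25\le N\le p$. We carry out iteration $k$ of
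Algorithm~\ref{alg:round} as follows, with $\tau_1,\dots,\tau_{k-1}$ kept
in memory.

First, call the solver at $\lambda_k$. This call defines $\tilde x_k$ and
$y_k$. Any later call at $\lambda_k$ yields a projected point within $h/M$
of $y_k$. Call $\tau\in\frac1M\mathbb Z\cap[0,1)$ \emph{safe} if every
coordinate of $y_k/h+\tau\mathbf 1$ is more than $1/M$ from the integers.
With a safe offset, all calls at $\lambda_k$ give the same
$\lambda_{k+1}$.

At most $3p$ offsets are unsafe, while each interval $[i/N,(i+1)/N)$
contains $4p$ offsets. Store one safe candidate from each of the $N$
intervals. Let $\xi_k(\tau)$ be the value of $\xi_k$ that the candidate
$\tau$ would produce. For every real $t$, the average of
$\lfloor t+\tau\rfloor$ over the candidates is within $1/N$ of $t$. Hence
the average of $\xi_k(\tau)$ has norm at most $\sqrt2\Delta/N$.

Next, we estimate the \emph{score} $\ip{\Xi_{k-1}}{\xi_k(\tau)}$ of each
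candidate. Split the $p+1$ coordinates into $O(\log p)$ blocks of size
$O(p/\log p)$. For each block, restart from $\lambda_1=0$ and replay the
run with the stored offsets. This reproduces $\lambda_1,\dots,\lambda_k$
exactly. Along the way, sum the coordinates of $\xi_1,\dots,\xi_{k-1}$ in
the block, rounded to multiples of $h/M$. At the call at $\lambda_k$,
compute the same coordinates of every $\xi_k(\tau)$ to the same precision,
and add the contribution of the block to each score. After the last block,
let $\tau_k$ be a candidate with the smallest estimated score.

Reproducibility changes each coordinate of $\xi_i$ or $\xi_k(\tau)$ by at
most $2h/M$, and rounding adds at most $h/M$. Thus each of these vectors is
estimated to within $5\Delta/M\le5\Delta/(4N^2)$, and $\Xi_{k-1}$ to within
$5\Delta/(4N)$. Since $\|\Xi_{k-1}\|\le\sqrt2N\Delta$, each score is
estimated to within $5\Delta^2/N$.

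Suppose inductively that $\|\Xi_{k-1}\|^2\le4(k-1)\Delta^2$. The average of
the true scores is then at most $3\Delta^2/\sqrt N$. It follows that
\[
\ip{\Xi_{k-1}}{\xi_k}\le\frac{3\Delta^2}{\sqrt N}+\frac{10\Delta^2}N
\le\Delta^2.
\]
Therefore $\|\Xi_k\|^2\le4k\Delta^2$. This proves \eqref{balance}, and
hence $U\le\epsilon/2$.

Besides one multiplier, the memory holds $O(N)$ offsets and scores, and
$O(p/\log p)$ partial sums. Each takes $O(\log p)$ bits, for a total of
$O(p)$ bits. Iteration $k$ makes $O(k\log p)$ calls. Finally, the stated
value of $B_{in}$ gives $2\sqrt{2B_{in}/\rho}=h/(\rho M)$.
\end{proof}

We close with the feasibility problem of \cite{blanchard,yu}. An unknown
convex set $Q\subset\B$ contains a ball of radius $\delta$, and the goal is
to query a point of $Q$. At a query outside $Q$, the oracle returns any
vector that strictly separates the query from $Q$. Its choice may change
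from call to call. The algorithm keeps $S$ bits between queries.

\begin{corollary}
\label{cor:feas}
(Convex Feasibility) For every $\eta\in(0,1)$ there is $c>0$ such that the
following hold for all $p\ge1/c$ and $\delta\le c$.

(a) Every deterministic algorithm with $S\le(2-\eta)p\log(1/\delta)$ needs
more than $\delta^{-cp}$ queries.

(b) A deterministic algorithm with $S=2p\log(1/\delta)+O(p)$ succeeds in
$O(\delta^{-2})$ queries.

(c) A randomized algorithm with $S=p\log(1/\delta)+O(p)$ succeeds with
probability at least $1/2$ in $O(\delta^{-2})$ queries.

(d) Suppose that the answer depends only on the query, and that
$p\ge10\delta^{-2}\log p$. Then a deterministic algorithm with
$S=p\log(1/\delta)+O(p)$ succeeds in $O(\delta^{-4}\log p)$ queries.
\end{corollary}

\begin{proof}
For (a), view the algorithm as a machine that receives $-g_k$ as its
separating vector. Apply Theorem~\ref{thm:game}(a) with $\gamma=4\delta$
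and with $\eta/2$ in place of $\eta$. Given a run biased in the direction
$u$, let $Q=u/2+\delta\B$. Every $z\in Q$ satisfies
$\ip{g_k}{z-\lambda_k}\ge\delta$. Thus all answers are valid, and no query
lies in $Q$.

For (b)--(d), run Algorithm~\ref{alg:round} with $R=\rho=1$ and
$\epsilon=\delta^2/2$, so that $\kappa=2/\delta^2$. Let $r_k=\delta n_k$,
where $n_k$ is the unit separating vector pointing toward $Q$. If
$\|\lambda_k\|>1$, use $n_k=-\lambda_k/\|\lambda_k\|$ without a query. If
$\lambda_k\in Q$, let $r_k=0$. Let $\omega$ be the center of the ball
inside $Q$. If no $\lambda_k$ lies in $Q$, then every term in
\eqref{regret} is at least $\delta^2-\delta^2/2=\epsilon$, and so
$U\ge\epsilon$. Theorems~\ref{thm:upper}(a) and~\ref{thm:replay} exclude
this in cases (b) and (d). In case (c), it has probability at most $1/2$ by
Theorem~\ref{thm:upper}(b) and Markov's inequality.
\end{proof}

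\section{Conclusion}
\label{sec:conclusion}
We determined, to leading order, the memory that an efficient multiplier
update needs when the primal solver is only required to reach a prescribed
level. Deterministic updates need twice the bits of the multiplier that
they seek, and any fixed fractional saving makes the iteration count
exponential in the number of constraints. Fresh random bits remove the
factor of two, and so does a reproducible solver in high dimension. The
same threshold governs convex feasibility with a separation oracle. Our
bounds are asymptotic, and their additive constants have not been
optimized. The optimal word length under the gap criterion \eqref{gap} with
$B_{in}$ of order $\epsilon$ remains open, as does the best exponent
$c(\eta)$ below the threshold.

\end{document}
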